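\documentclass[12pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{\bf A short proof of the Hamilton--Jacobi characterization\\ of uniform vanishing discount limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a discounted optimal control problem with bounded Lipschitz data on a compact invariant domain, with no controllability assumption. A theorem of Cannarsa, Gaubert, Mendico and Quincampoix concerns the uniform cluster points of the rescaled value function as the discount rate vanishes. It states that a Lipschitz cluster point is the supremum of the Lipschitz subsolutions of a system of two Hamilton--Jacobi inequalities. We give a short self-contained proof, based on a truncation of the horizon and on a sup-convolution along a single trajectory. It uses no viability theory, no stability or comparison theorem and no convexity assumption, and it repairs one step of the original argument. It also characterizes uniform cluster points that are not Lipschitz, in terms of continuous subsolutions. Finally, we adapt it to means with asymptotically shift-invariant densities and to Bellman operators in discrete time.
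\end{abstract}

\section{Introduction}

Let $\cA$ be the set of measurable controls $\alpha:[0,\infty)\to A$ with values in a nonempty metric space $A$, and let $X^x_\alpha$ solve
\begin{equation}\label{state}
X'(t)=f\big(X(t),\alpha(t)\big),\qquad X(0)=x .
\end{equation}
We suppose that $f$ and the running cost $L$ are bounded and Lipschitz in the state, and that a compact set $\bO\subset\R^n$ is invariant for \eqref{state}. The value function with discount rate $\lambda>0$ is
\begin{equation}\label{value}
V_\lambda(x)=\inf_{\alpha\in\cA}\int_0^\infty e^{-\lambda s}L\big(X^x_\alpha(s),\alpha(s)\big)\,ds\qquad(x\in\bO),
\end{equation}
and the Hamiltonian and the reduced Hamiltonian are
\[
H(x,p)=\sup_{a\in A}\big\{\langle f(x,a),p\rangle-L(x,a)\big\},\qquad
h(x,p)=\sup_{a\in A}\,\langle f(x,a),p\rangle .
\]
Without controllability, a uniform cluster point $v^*$ of $\lambda V_\lambda$ as $\lambda\to0^+$ may depend on $x$. The main theorem of Cannarsa, Gaubert, Mendico and Quincampoix \cite[Theorem~3.6]{CGMQ} identifies $v^*$ when it is Lipschitz. It is the supremum of $v$ over all pairs $(u,v)$ of Lipschitz functions that satisfy, in the viscosity sense,
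\begin{equation}\label{system}
\begin{cases}
h(x,-\nabla v(x))\le0\\
v(x)+H(x,-\nabla u(x))\le0
\end{cases}
\qquad\text{on }\bO .
\end{equation}
The purpose of this paper is to give a simpler proof of that theorem (Theorem~\ref{main} below).

As in \cite{CGMQ}, the proof has two halves. One shows that $v^*-\eps$ is part of a subsolution pair for arbitrarily small $\eps$, and that every subsolution pair gives a lower bound on $\lambda V_\lambda$. In \cite{CGMQ}, the first half uses the equation solved by $V_\lambda$ and the stability of viscosity solutions up to the boundary. The second uses a comparison theorem and an equivalence between viscosity inequalities and monotonicity along trajectories. That equivalence is derived, under a convexity assumption, from the invariance theorem for differential inclusions, a description of the normal cones to hypographs, and Rockafellar's approximation of horizontal normals.

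We need none of these tools. For the first half we stop the integral in \eqref{value} at time $\lambda^{-2}$. The resulting function satisfies one elementary inequality, from which both lines of \eqref{system} follow. For the second half we differentiate a sup-convolution along a given trajectory and integrate in time. The only outside facts involved are the basic theory of \eqref{state}, including Gronwall's lemma, Fubini's theorem, and the fundamental theorem of calculus for Lipschitz functions of one variable.

The truncation also fills a gap. The proof in \cite{CGMQ} takes $u=V_\lambda$ and relies on the assertion that $V_\lambda$ is Lipschitz \cite[Remark~3.5]{CGMQ}. Under the hypotheses of the theorem, this can fail for every $\lambda<1$ (Example~\ref{example}). The truncated value function is always Lipschitz.

Uniqueness of the cluster point goes back to Buckdahn, Quincampoix and Renault \cite{BQR}, who represent it through invariant measures. For $C^1$ functions, inequalities of the form \eqref{system} are the constraints of the dual linear program of Borkar and Gaitsgory \cite{BG}, whose value bounds the limit from below. Gaitsgory and Shvartsman \cite{GS} obtain equality under a differentiability assumption on the limit. The problem is also the subject of the recent thesis \cite{Gr}, whose full text we have not seen. Our tools are classical. Sup-convolution is the regularization of \cite{LL}, see also \cite[Chapter~II]{BCD}. Lemma~\ref{mono} is a version, on a compact invariant set, of the suboptimality principle of \cite{LS} and \cite[Chapter~III]{BCD}. Approximation by finite horizons is standard in dynamic programming. Our contribution is the observation that these devices, used directly, give the whole theorem.

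Sections~\ref{prelim} and~\ref{continuous} contain the setting and the complete proof. The last two sections are complements on which the proof does not depend. Section~\ref{means} extends the characterization to means with asymptotically shift-invariant densities. General means were studied in \cite{LQR}, and a Hamilton--Jacobi treatment of them is mentioned as possibly difficult in \cite[Remark~4.6]{CGMQ}. Section~\ref{discrete} gives a short proof of the discrete time result \cite[Theorem~7.6]{CGMQ}.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the supremum norm, and $\cC(\bO)$ and $\Lip(\bO)$ for the spaces of continuous and of Lipschitz real functions on $\bO$.

\subsection{Assumptions}

The maps $f:\R^n\times A\to\R^n$ and $L:\R^n\times A\to\R$ are continuous, and there is $C\ge0$ such that, for all $x,y\in\R^n$ and $a\in A$,
\begin{equation}\label{hyp}
\begin{aligned}
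&|f(x,a)|\le C, &\qquad& |f(x,a)-f(y,a)|\le C|x-y|,\\
&0\le L(x,a)\le1, && |L(x,a)-L(y,a)|\le C|x-y| .
\end{aligned}
\end{equation}
The set $\Omega\subset\R^n$ is bounded and open, and its closure is invariant: $X^x_\alpha(t)\in\bO$ whenever $x\in\bO$, $\alpha\in\cA$ and $t\ge0$. These are the assumptions of \cite{CGMQ}, without the convexity condition and the completeness of $A$.

\subsection{Hamilton--Jacobi inequalities}

For $w\in\cC(\bO)$ and $x\in\bO$, the superdifferential $\partial^+w(x)$ is the set of $p\in\R^n$ such that
\[
w(y)\le w(x)+\langle p,y-x\rangle+o(|y-x|)\qquad\text{as }\bO\ni y\to x .
\]
Written out in terms of $f$ and $L$, the notion of viscosity subsolution of \eqref{system} used in \cite{CGMQ} is the following.

\begin{definition}
A pair $(u,v)\in\cC(\bO)\times\cC(\bO)$ belongs to $\cS(\bO)$ if, for all $x\in\bO$ and $a\in A$,
\begin{align}
\langle f(x,a),p\rangle&\ge0 &&\forall p\in\partial^+v(x),\label{S1}\\
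\langle f(x,a),p\rangle+L(x,a)&\ge v(x) &&\forall p\in\partial^+u(x).\label{S2}
\end{align}
It belongs to $\cS_{\Lip}(\bO)$ if, in addition, $u,v\in\Lip(\bO)$.
\end{definition}

The trajectory $X^x_a$ of a constant control $a\in A$ stays in $\bO$ and satisfies $X^x_a(t)=x+tf(x,a)+o(t)$. Hence, for every $p\in\partial^+w(x)$,
\begin{equation}\label{taylor}
w\big(X^x_a(t)\big)\le w(x)+t\,\langle f(x,a),p\rangle+o(t)\qquad\text{as }t\to0^+ .
\end{equation}

\subsection{A monotonicity property}

\begin{lemma}\label{mono}
Let $w\in\cC(\bO)$. Let $\ell:\bO\times A\to\R$ be bounded and continuous, and let the functions $\ell(\cdot,a)$ have a common modulus of continuity. Suppose that
\[
\langle f(y,a),p\rangle+\ell(y,a)\ge0\qquad\forall y\in\bO,\ a\in A,\ p\in\partial^+w(y).
\]
Then, for all $x\in\bO$, $\alpha\in\cA$ and $t\ge0$,
\[
w(x)\le w\big(X^x_\alpha(t)\big)+\int_0^t\ell\big(X^x_\alpha(s),\alpha(s)\big)\,ds .
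\]
\end{lemma}

\begin{proof}
Write $X=X^x_\alpha$, and let $\omega$ be a nondecreasing modulus of continuity for $w$ and all the $\ell(\cdot,a)$. For $\eps>0$ put $\delta=\omega\big(2\sqrt{\eps\|w\|}\big)$ and
\[
\phi(s)=\max_{y\in\bO}\Big\{w(y)-\frac{|y-X(s)|^2}{2\eps}\Big\}.
\]
As a maximum of equi-Lipschitz functions of $s$, the function $\phi$ is Lipschitz. Comparing a maximizer $y$ with the competitor $X(s)\in\bO$ gives $|y-X(s)|^2\le2\eps\,[w(y)-w(X(s))]\le4\eps\|w\|$. Thus $w(y)-w(X(s))\le\delta$, and so
\[
|y-X(s)|^2\le2\eps\delta,\qquad 0\le\phi(s)-w(X(s))\le\delta .
\]
Maximality of $y$ also shows that $p:=(y-X(s))/\eps$ belongs to $\partial^+w(y)$.

For almost every $s>0$, $\phi'(s)$ exists and $X'(s)=f(X(s),\alpha(s))$. Fix such an $s$ and a maximizer $y$. The function $r\mapsto w(y)-|y-X(r)|^2/(2\eps)$ lies below $\phi$ and touches it at $r=s$, so the two derivatives agree there:
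\begin{align*}
\phi'(s)=\big\langle f(X(s),\alpha(s)),p\big\rangle
&\ge\big\langle f(y,\alpha(s)),p\big\rangle-C\,\frac{|y-X(s)|^2}{\eps}\\
&\ge-\ell(y,\alpha(s))-2C\delta\ \ge\ -\ell(X(s),\alpha(s))-(1+2C)\delta .
\end{align*}
The last bound does not involve $y$. Integrate it over $[0,t]$ and let $\eps\to0$. Since $\delta\to0$ and $\phi\to w\circ X$, the conclusion follows.
\end{proof}

\section{The vanishing discount limit in continuous time}\label{continuous}

\subsection{Subsolutions from cluster points}

Define the truncated value function
\[
W_\lambda(x)=\inf_{\alpha\in\cA}\int_0^{\lambda^{-2}}e^{-\lambda s}L\big(X^x_\alpha(s),\alpha(s)\big)\,ds\qquad(x\in\bO).
\]
By Gronwall's lemma, $|X^x_\alpha(s)-X^y_\alpha(s)|\le e^{Cs}|x-y|$. Since the horizon is finite and $0\le L\le1$,
\begin{equation}\label{trunc}
W_\lambda\in\Lip(\bO),\qquad 0\le\lambda V_\lambda-\lambda W_\lambda\le e^{-1/\lambda}.
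\end{equation}

\begin{proposition}\label{construct}
Suppose that $\lambda_j\to0^+$ and that $\lambda_jV_{\lambda_j}\to v^*$ uniformly on $\bO$. Then $\eps_j:=\|\lambda_jW_{\lambda_j}-v^*\|$ tends to $0$, and $(W_{\lambda_j},v^*-\eps_j)\in\cS(\bO)$ for every $j$.
\end{proposition}

\begin{proof}
By \eqref{trunc}, $\eps_j\to0$ and $v^*$ is continuous. Fix $x\in\bO$, $a\in A$ and $t>0$. As $L\ge0$, extending the horizon from $\lambda^{-2}$ to $t+\lambda^{-2}$ cannot decrease the cost. Using the control $a$ up to time $t$, and taking the infimum over the control used afterwards, we get
\begin{equation}\label{dp}
W_\lambda(x)\le\int_0^tL\big(X^x_a(s),a\big)\,ds+e^{-\lambda t}\,W_\lambda\big(X^x_a(t)\big).
\end{equation}
We take two limits in this inequality.

First multiply by $\lambda=\lambda_j$ and let $j\to\infty$. This gives $v^*(x)\le v^*(X^x_a(t))$ for all $t>0$. By \eqref{taylor}, $v^*$ satisfies \eqref{S1}, and hence so does $v^*-\eps_j$.

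Next fix $\lambda=\lambda_j$ and $p\in\partial^+W_{\lambda_j}(x)$. Insert \eqref{taylor} into \eqref{dp}, subtract $W_{\lambda_j}(x)$, divide by $t$ and let $t\to0^+$. This gives
\[
\langle f(x,a),p\rangle+L(x,a)\ge\lambda_jW_{\lambda_j}(x)\ge v^*(x)-\eps_j ,
\]
which is \eqref{S2}.
\end{proof}

\subsection{Characterization of the limit}

\begin{proposition}\label{lower}
If $(u,v)\in\cS(\bO)$, then $\lambda V_\lambda\ge v-2\lambda\|u\|$ on $\bO$ for every $\lambda>0$.
\end{proposition}

\begin{proof}
Fix $x\in\bO$ and $\alpha\in\cA$. Lemma~\ref{mono} with $w=v$ and $\ell=0$ gives $v(X^x_\alpha(s))\ge v(x)$ for all $s\ge0$. The same lemma with $w=u$ and $\ell=L-v$ then gives
\begin{equation}\label{finite}
\int_0^tL\big(X^x_\alpha(s),\alpha(s)\big)\,ds\ge t\,v(x)-2\|u\|\qquad\forall t\ge0 .
\end{equation}
Multiply by $\lambda^2e^{-\lambda t}$ and integrate over $t\ge0$. By Fubini's theorem,
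\[
\lambda\int_0^\infty e^{-\lambda s}L\big(X^x_\alpha(s),\alpha(s)\big)\,ds\ge v(x)-2\lambda\|u\| .
\]
It remains to take the infimum over $\alpha$.
\end{proof}

\begin{theorem}[\bf Characterization]\label{main}
Assume \eqref{hyp} and the invariance of $\bO$. Every cluster point $v^*$ of $\lambda V_\lambda$ as $\lambda\to0^+$, for uniform convergence on $\bO$, satisfies
\begin{equation}\label{R0}
v^*(x)=\sup\big\{v(x):(u,v)\in\cS(\bO)\big\}\qquad(x\in\bO).
\end{equation}
If $v^*\in\Lip(\bO)$, then also
\begin{equation}\label{R1}
v^*(x)=\sup\big\{v(x):(u,v)\in\cS_{\Lip}(\bO)\big\}\qquad(x\in\bO).
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda_jV_{\lambda_j}\to v^*$ uniformly, with $\lambda_j\to0^+$. Passing to the limit in Proposition~\ref{lower} gives $v\le v^*$ for every $(u,v)\in\cS(\bO)$. The pairs $(W_{\lambda_j},v^*-\eps_j)$ of Proposition~\ref{construct} give the reverse inequality in \eqref{R0}. If $v^*$ is Lipschitz, these pairs lie in $\cS_{\Lip}(\bO)$ by \eqref{trunc}, which proves \eqref{R1}.
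\end{proof}

Formula \eqref{R1} is \cite[Theorem~3.6]{CGMQ}. By \eqref{R0} there is at most one uniform cluster point. As $0\le\lambda V_\lambda\le1$, the Arzel\`a--Ascoli theorem has the following consequence.

\begin{corollary}
If the family $\{\lambda V_\lambda\}_{\lambda>0}$ is equicontinuous on $\bO$, then it converges uniformly, as $\lambda\to0^+$, to the right-hand side of \eqref{R0}.
\end{corollary}

In the proof of \eqref{R1} one cannot replace $W_\lambda$ by $V_\lambda$.

\begin{example}\label{example}
Let $A$ be a single point, $\bO=[0,1]$, and $f(x)=L(x)=\max\{x(1-x),0\}$. All the standing assumptions of \cite{CGMQ} hold. Trajectories are nondecreasing, and
\[
0\le V_\lambda(x)=\int_0^\infty e^{-\lambda s}\,(X^x)'(s)\,ds\le1 .
\]
So $\lambda V_\lambda$ converges uniformly to the Lipschitz function $v^*=0$. For $0<x<1/2$, the trajectory from $x$ reaches $1/2$ at time $\log\frac{1-x}{x}\le\log\frac1x$. Hence $V_\lambda(x)\ge x^\lambda(\frac12-x)$. Since $V_\lambda(0)=0$, the function $V_\lambda$ is not Lipschitz for any $\lambda\in(0,1)$.\qed
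\end{example}

\section{General means}\label{means}

We keep the assumptions of Section~\ref{prelim}. For a nonnegative $\rho\in L^1(0,\infty)$ set
\[
V[\rho](x)=\inf_{\alpha\in\cA}\int_0^\infty\rho(s)\,L\big(X^x_\alpha(s),\alpha(s)\big)\,ds .
\]
By Gronwall's lemma, $V[\rho]$ is Lipschitz when $\rho$ has bounded support. For nonnegative $\rho,\sigma\in L^1(0,\infty)$, $t>0$ and $a\in A$, we have
\begin{gather}
\|V[\rho]-V[\sigma]\|\le\|\rho-\sigma\|_{L^1},\qquad V[\rho+t\sigma]\ge V[\rho]+tV[\sigma],\label{basic}\\
V[\rho](x)\le\int_0^t\rho(s)L\big(X^x_a(s),a\big)\,ds+V[\rho(t+\cdot)]\big(X^x_a(t)\big).\label{dp2}
\end{gather}
Here \eqref{basic} is immediate from the definition, and \eqref{dp2} follows by using the control $a$ up to time $t$.

The weight $e^{-\lambda s}$ is the tail integral of the density $\lambda e^{-\lambda s}$. For a general density, the tail integral again provides the function $u$. Condition \eqref{ltc} below is a form of the long-term condition of \cite{LQR}. It holds for Abel means and for Ces\`aro means.

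\begin{theorem}
Let $\theta_j$ be probability densities on $(0,\infty)$ such that
\begin{equation}\label{ltc}
d_j(t):=\|\theta_j(t+\cdot)-\theta_j\|_{L^1(0,\infty)}\longrightarrow0\quad\text{as }j\to\infty,\qquad\forall t>0 .
\end{equation}
If $V[\theta_j]\to v^*$ uniformly on $\bO$, then \eqref{R0} holds. If moreover $v^*\in\Lip(\bO)$, then \eqref{R1} holds.
\end{theorem}

\begin{proof}
Choose $\rho_j=\theta_j\mathbf 1_{(0,\tau_j)}$ with $\tau_j<\infty$ and $\|\rho_j-\theta_j\|_{L^1}\to0$. Then $\eps_j:=\|V[\rho_j]-v^*\|\to0$, and $v^*$ is continuous. Put $R_j(s)=\int_s^\infty\rho_j\in[0,1]$ and $u_j=V[R_j]\in\Lip(\bO)$. We claim that $(u_j,v^*-\eps_j)\in\cS(\bO)$.

We have $\int_0^t\theta_j=\int_0^\infty(\theta_j-\theta_j(t+\cdot))\le d_j(t)$. So \eqref{basic} and \eqref{dp2} give
\[
V[\theta_j](x)\le V[\theta_j]\big(X^x_a(t)\big)+2d_j(t).
\]
Letting $j\to\infty$ and using \eqref{taylor}, we obtain \eqref{S1}. Now fix $j$ and write $R_j=R_j(t+\cdot)+t\sigma_t$, where $\sigma_t(s)=\frac1t\int_s^{s+t}\rho_j$. By \eqref{basic} and \eqref{dp2},
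\[
u_j(x)\le\int_0^tL\big(X^x_a(s),a\big)\,ds+u_j\big(X^x_a(t)\big)-t\,V[\sigma_t]\big(X^x_a(t)\big).
\]
As $t\to0^+$, $\sigma_t\to\rho_j$ in $L^1$, so $V[\sigma_t](X^x_a(t))\to V[\rho_j](x)\ge v^*(x)-\eps_j$. Thus \eqref{taylor} yields \eqref{S2}, and the claim is proved.

It remains to show that $v\le v^*$ for every $(u,v)\in\cS(\bO)$. Fix $x$ and $\alpha$, and let $c(s)=L(X^x_\alpha(s),\alpha(s))\in[0,1]$. Apply \eqref{finite} from the initial point $X^x_\alpha(s)$, where $v$ is at least $v(x)$. This gives
\[
\frac1\tau\int_0^\tau c(s+t)\,dt\ge v(x)-\frac{2\|u\|}\tau\qquad\forall s\ge0,\ \tau>0 .
\]
Integrate against $\theta_j(s)\,ds$, note that $\int_0^\infty\theta_j(s)c(s+t)\,ds\le\int_0^\infty\theta_j\,c+d_j(t)$, and take the infimum over $\alpha$:
\[
V[\theta_j](x)+\frac1\tau\int_0^\tau d_j(t)\,dt\ge v(x)-\frac{2\|u\|}\tau .
\]
Let $j\to\infty$, using $d_j\le2$ and dominated convergence, and then let $\tau\to\infty$.
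\end{proof}

\section{Bellman operators in discrete time}\label{discrete}

Let $S$ be a compact Hausdorff space. A \emph{Bellman operator} is an order preserving, concave map $T:\cC(S)\to\cC(S)$ such that $T(u+c)=T(u)+c$ for all constants $c$. Such a map is nonexpansive. For $0<\gamma<1$, let $v_\gamma$ be the fixed point of the contraction $z\mapsto T((1-\gamma)z)$. Given $v^0\in\cC(S)$, let $v^k=T^k(v^0)$.

We use the one-sided version, introduced in \cite{CGMQ}, of Kohlberg's invariant half-lines \cite{Ko}. A function $\eta\in\cC(S)$ \emph{directs a sub-invariant half-line} if, for some $u\in\cC(S)$,
\begin{equation}\label{half}
T(u+s\eta)\ge u+(s+1)\eta\qquad\forall s\ge0 .
\end{equation}
The next statement is \cite[Theorem~7.6]{CGMQ}. In its proof, the lower bounds and the choice of base point in the discounted case follow that paper. The recession function is avoided, and in the finite horizon case the base point comes from the familiar device of averaging the iterates.

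\begin{theorem}
Let $T$ be a Bellman operator. Let $\eta^*$ be a uniform cluster point of $\gamma v_\gamma$ as $\gamma\to0^+$, or of $v^k/k$ as $k\to\infty$. Then $\eta^*$ is the supremum of the functions that direct sub-invariant half-lines.
\end{theorem}

\begin{proof}
Assume \eqref{half}. By induction $T^k(u)\ge u+k\eta$, so $v^k\ge k\eta+u-\|v^0-u\|$. Let $z=u-\|u\|+\eta/\gamma$. Since $u-\|u\|\le0$,
\[
T\big((1-\gamma)z\big)\ge T\big(u+(\gamma^{-1}-1)\eta\big)-\|u\|\ge z .
\]
Iterating this order preserving contraction gives $v_\gamma\ge z$. In both cases, therefore, $\eta^*\ge\eta$.

Conversely, there are $x_j,u_j\in\cC(S)$ and numbers $t_j\to\infty$, $\eps_j\to0$ such that
\begin{equation}\label{seq}
x_j/t_j\to\eta^*,\qquad\sup_j\|T(x_j)-x_j\|<\infty,\qquad T(u_j)\ge u_j+\eta^*-\eps_j .
\end{equation}
Indeed, if $\gamma_jv_{\gamma_j}\to\eta^*$, take $t_j=1/\gamma_j$ and $x_j=u_j=(1-\gamma_j)v_{\gamma_j}$, so that $T(u_j)-u_j=\gamma_jv_{\gamma_j}$. If $v^{k_j}/k_j\to\eta^*$, take $t_j=k_j$, $x_j=v^{k_j}$ and $u_j=(v^0+\dots+v^{k_j-1})/k_j$. Then $\|T(x_j)-x_j\|\le\|v^1-v^0\|$, and concavity gives $T(u_j)\ge u_j+(v^{k_j}-v^0)/k_j$.

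For $u\in\cC(S)$ and $0\le s\le t_j$, concavity also gives
\[
T\Big(\big(1-\tfrac s{t_j}\big)u+\tfrac s{t_j}\,x_j\Big)\ge\big(1-\tfrac s{t_j}\big)T(u)+\tfrac s{t_j}\,T(x_j).
\]
Letting $j\to\infty$, we obtain $T(u+s\eta^*)\ge T(u)+s\eta^*$ for all $u$ and all $s\ge0$. Together with the last inequality in \eqref{seq}, this shows that $(u_j,\eta^*-\eps_j)$ satisfies \eqref{half} for every $j$. Since $\eps_j\to0$, the theorem follows.
\end{proof}

\end{document}
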